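# LOCAL CONVERGENCE AND DIVERGENCE OF NEWTON-LIKE METHODS AT DEFECTIVE EIGENVALUES OF NONLINEAR EIGENPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for $T(\lambda)v=0$ is generally expected to converge linearly to a defective eigenvalue. We show that it can fail from almost every starting point, and we determine the Jordan structures for which this is possible. The basin of convergence has positive measure for every problem with given partial multiplicities and every admissible normalization vector if and only if the algebraic multiplicity exceeds the geometric one by at most one. For every structure containing a chain of length at least three, we construct a matrix polynomial for which the eigenvalue iterates tend to infinity from almost every starting point. With specified normalization and auxiliary vectors, this holds for Newton's method, Rayleigh functional iteration and the single-vector Jacobi–Davidson method. For a single chain of length three, the failure of Newton's method is robust: every such problem satisfying one generic condition has an open set of normalization vectors whose basins have measure zero. For a generic single chain of length $m\ge4$, Newton's method converges locally along almost every direction, with factor $\sqrt{1-1/m}$.

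**Key words.** nonlinear eigenvalue problems, defective eigenvalues, Jordan chains, Newton's method, inverse iteration, Rayleigh functional iteration, rational maps

**AMS subject classifications.** 65F15, 65H17, 15A18, 37F10.

## 1. Introduction

This paper concerns the computation of a multiple eigenvalue $\lambda$ of

$$T(\lambda)v=0,\qquad v\in\mathbb C^n\setminus\{0\},\tag{1.1}$$

by Newton's method applied to $T(\mu)x=0$, $u^*x=1$, also known as nonlinear inverse iteration. Throughout, $T$ is an $n\times n$ matrix function that is meromorphic on $\mathbb C$ and holomorphic at $\lambda$, with $\det T\not\equiv0$. Polynomial, rational and delay problems are included. We call the difference between the algebraic and geometric multiplicities of $\lambda$ its *defect*.

At a multiple eigenvalue the Jacobian is singular. Jarlebring [4] computed convergence factors at double eigenvalues. Szyld and Xue [10, 11] studied general multiplicities, using the theory of singular roots of Decker, Keller and Kelley [2]. They found quadratic convergence at semi-simple eigenvalues. For defective eigenvalues they concluded, under additional hypotheses, that Newton's method, Rayleigh functional iteration (RFI) and single-vector Jacobi–Davidson (JD) converge linearly, and they proposed accelerated variants. Block methods [5, 13] avoid the singularity by computing several vectors together.

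We ask whether the classical single-vector methods must converge locally at all. Our results are as follows.

1. **A sharp threshold** (Theorems 3.1 and 5.2). If the defect is at most one, Newton's method converges from an open set for every $T$ and every admissible $u$, as defined in Section 2.1. For each Jordan structure of larger defect, there are $T$ and an admissible $u$ for which the basin has measure zero.
2. **Divergence of all three methods** (Theorem 5.1). If some chain has length at least three, there are explicit examples, with fixed normalization and auxiliary vectors, in which $|\mu_k|\to\infty$ from almost every start.
3. **Robust failure** (Theorems 4.4 and 4.5). Suppose that $\lambda$ has a single chain of length three, and that its left and right eigenvectors satisfy $\psi^*T''(\lambda)v\ne0$. Then the basin of Newton's method has measure zero for all $u$ in a nonempty open set.
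4. **Exact rates for a single chain** (Theorem 4.1 and Proposition 4.3). For length $m\ge4$ the generic factor is $\sqrt{1-1/m}$. For length three it is determined by the attracting cycle, when there is a suitable one, of a map $z\mapsto2+c/z^2$.

A small instance of the third result is the quadratic problem

$$T(\mu)=\begin{bmatrix}\mu^2&\mu-37\mu^2\\ \mu+41\mu^2&1\end{bmatrix},\qquad u=v=\begin{bmatrix}1\\0\end{bmatrix}.\tag{1.2}$$

The starting points from which Newton's method finds its triple eigenvalue $0$ form a null set, although $u$ is the exact eigenvector.

The closest earlier work is that of Griewank and Osborne [3] on irregular singular roots of general nonlinear systems. They showed that Newton's method may converge linearly, behave chaotically, or diverge from points arbitrarily close to the root. The idea of describing such behavior by a limiting scalar recurrence, used in Section 4.3, is theirs. Here we determine which eigenvalue structures allow failure, and we control the entire basin, including orbits that leave a neighborhood of the eigenpair and return. Yamagishi [12] applied holomorphic dynamics to multiple roots in two variables. Batterson and Smillie [1] found open sets of nonconvergent starting vectors for Rayleigh quotient iteration, a global phenomenon that is compatible with local convergence.

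The scope of the results is limited in three ways. They concern exact arithmetic. They do not apply to the accelerated methods of [10, 11]. When the longest chain has length two, our counterexample has divergent vectors but convergent eigenvalue iterates.

Section 2 fixes notation. Section 3 treats defect at most one, and Section 4 treats a single chain. Section 5 contains the remaining counterexamples and the threshold theorem, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Degenerate eigenvalues

We translate $\lambda$ to $0$ and write $T(\mu)=\sum_jT_j\mu^j$. Let $m=m_1\ge\dots\ge m_J$ be the partial multiplicities, so that the defect is $\sum_i(m_i-1)$. A Jordan chain $\varphi_0,\varphi_1,\dots$ satisfies $\sum_{j\le i}T_j\varphi_{i-j}=0$ and $\varphi_0\ne0$. Its later vectors may vanish.

By the resolvent expansion [10, Theorems 2.1 and 2.3],

$$R(\mu)=\mu^mT(\mu)^{-1}=\sum_{j\ge0}R_j\mu^j$$

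is holomorphic at $0$. The range of $R_0$ is spanned by the eigenvectors that begin chains of length $m$, and its dimension is the number of $m_i$ equal to $m$. We call $u$ *admissible* if $u^*R_0\ne0$. For a single chain this means $u^*v\ne0$.

### 2.2. Review of the algorithms

On $\mathcal X=\{(x,\mu):u^*x=1\}$, one Newton step is the map $N(x,\mu)=(x_+,\mu_+)$ given by

$$p=T(\mu)^{-1}T'(\mu)x,\qquad x_+=\frac p{u^*p},\qquad \mu_+=\mu+\Delta,\qquad\Delta=-\frac1{u^*p}.\tag{2.1}$$

It is defined when $\mu$ is neither a pole nor an eigenvalue and $u^*p\neq0$. It satisfies

$$T(\mu)x_+=-\Delta\,T'(\mu)x.\tag{2.2}$$

The *basin* of $\lambda$ consists of the starting points for which $(x_k,\mu_k)$ converges to an eigenpair with eigenvalue $\lambda$, or $\mu_k=\lambda$ for some $k$. Measure means Lebesgue measure on $\mathcal X$.

RFI with a fixed auxiliary vector $y$ uses the same vector update, but obtains $\mu_k$ from $y^*T(\mu_k)x_k=0$. Single-vector JD with exact solves produces the same iterates as RFI when $y^*T'(\mu_k)x_k\ne0$ and $u^*p_k\ne0$ [10, Section 2.3].

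### 2.3. Hyperbolic rational maps

Every attracting or parabolic cycle of a rational map $f$ of degree at least two attracts a critical orbit [6]. Suppose that all critical orbits converge to one attracting cycle $\Gamma$, and that $\infty$ is critical. Then the Julia set $\mathcal J$ is a compact subset of $\mathbb C$ without critical points, and the following standard facts hold.

- **(H1)** Every orbit outside $\mathcal J$ converges to $\Gamma$. There are $C>0$ and $\Lambda>1$ with $|(f^k)'|\ge\Lambda^k/C$ on $\mathcal J$ [6, §19].
- **(H2)** For each $\sigma>0$ there is $\varepsilon>0$ such that every sequence with $\operatorname{dist}(z_k,\mathcal J)<\varepsilon$ and $|z_{k+1}-f(z_k)|<\varepsilon$ for all $k$ stays within $\sigma$ of some orbit in $\mathcal J$ [7].
- **(H3)** The Hausdorff dimension of $\mathcal J$ is less than two [9].

Below, $C$ denotes constants that may change from line to line, and $\asymp$ denotes comparability up to such constants.

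## 3. Convergence for eigenvalues of defect at most one

Let $u$ be admissible, and take $v\in\operatorname{range}R_0$ with $u^*v=1$. Put

$$r=T(\mu)x,\qquad t=-\Delta/\mu,\qquad d=x_+-x,\qquad w=\mu^{1-m}R'(\mu)r.$$

Since $T^{-1}T'x=-(T^{-1})'r=(mx-w)/\mu$, equations (2.1) and (2.2) give

$$t=\frac1{m-u^*w},\qquad d=-t(I-xu^*)w,\qquad r_+=\Delta\,T'(\mu)d+O(\Delta^2),\tag{3.1}$$

where the last relation holds for bounded $x_+$ and small $\mu,\mu_+$.

If $m=1$, then near $(v,0)$ we obtain $\mu_+=O(|\mu|\|r\|)$, $d=O(\|r\|)$ and $r_+=O(|\mu|\|r\|+|\mu|^2)$. Thus $|\mu_k|+\|r_k\|$ tends to zero quadratically and $x_k$ converges. This recovers the semi-simple result of [10].

Now let the partial multiplicities be $2,1,\dots,1$. Then $\operatorname{range}R_0=\operatorname{span}\{v\}$. Set $\xi=r/\mu$, and suppose that $\|x-v\|$, $|\mu|$ and $\|\xi\|$ are at most a small $\varepsilon$. By (3.1),

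$$t=\tfrac12+O(\varepsilon),\qquad d=O(\|\xi\|),\qquad \xi_+=-\frac t{1-t}T_1d+O(\mu).\tag{3.2}$$

Both $T_0x$ and $T_0x_+$ are $O(\mu)$, so $T_0d=O(\mu)$. The coefficient of $\mu^2$ in $RT=\mu^2I$ is $R_2T_0+R_1T_1+R_0T_2=I$. Therefore

$$R_1T_1d=d-R_0T_2d+O(\mu).$$

Moreover, $(I-x_+u^*)d=d$ and $(I-x_+u^*)v=v-x_+=O(\varepsilon)$. Applying (3.1) at the next iterate yields

$$d_+=\tfrac12d+O(\varepsilon\|d\|+|\mu|).$$

For small $\varepsilon$ we thus have $|\mu_+|\le\frac23|\mu|$ and $\|d_+\|\le\frac23\|d\|+C|\mu|$.

Start with $\|x_0-v\|$, $|\mu_0|$ and $\|\xi_0\|$ less than $\varepsilon'\ll\varepsilon$. By induction and (3.2), all three quantities stay below $\varepsilon$, and $\|d_k\|+\|\xi_k\|\le C\varepsilon'(k+1)(2/3)^k$. Hence $x_k$ converges and $t_k\to1/2$. These starting conditions define an open set. It contains $(v+\mu\varphi_1,\mu)$ for small $\mu\ne0$, where $v,\varphi_1$ is a Jordan chain with $u^*\varphi_1=0$. We have proved the following.

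**Theorem 3.1.** *If $\lambda$ has defect at most one and $u$ is admissible, the basin contains an open set whose closure contains an eigenpair $(v,\lambda)$. If the defect is one, then $(\mu_{k+1}-\lambda)/(\mu_k-\lambda)\to1/2$ on this set.*

## 4. Defective eigenvalues with a single Jordan chain

In this section $J=1$ and $m\ge3$. The eigenvectors satisfy $T_0v=0$, $\psi^*T_0=0$ and $u^*v=1$.

### 4.1. An exact form of inverse iteration

Choose $b$ with $\psi^*b=1$. As in the implicit determinant method [8], define holomorphic functions near $0$ by

$$\begin{bmatrix}T(\mu)&b\\u^*&0\end{bmatrix}^{-1}=\begin{bmatrix}G(\mu)&\varphi(\mu)\\ \ell(\mu)&-g(\mu)\end{bmatrix}.$$

Then

$$T\varphi=gb,\quad u^*\varphi=1,\quad \ell T=gu^*,\quad \ell b=1,\quad GT=I-\varphi u^*,\quad Gb=0.$$

Cramer's rule gives $g(\mu)=\mu^m\gamma(\mu)$ with $\gamma(0)\ne0$. The Taylor coefficients $\varphi_0=v,\varphi_1,\dots,\varphi_{m-1}$ of $\varphi$ form the Jordan chain normalized by $u^*\varphi_j=0$ for $j\ge1$. Differentiating $T\varphi=gb$ shows that $\ell T'\varphi=g'$ and $GT'\varphi=-\varphi'$.

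Write $a=\ell T'$ and $B=GT'$, and introduce

$$e=x-\varphi(\mu),\qquad z=m-1+\frac{\mu\gamma'(\mu)}{\gamma(\mu)}+\frac{a(\mu)e}{\gamma(\mu)\mu^{m-1}}.\tag{4.1}$$

Multiplication of (2.2) by $\ell$ and by $G$ gives $g=-\Delta(g'+ae)$ and $x_+=\varphi+\Delta\varphi'-\Delta Be$. Hence, when $\mu$ and $\mu_+$ are near $0$,

$$\Delta=-\frac\mu{1+z},\qquad \mu_+=\frac{\mu z}{1+z},\qquad e_+=-\Delta^2\Phi(\mu,\mu_+)-\Delta B(\mu)e.\tag{4.2}$$

Here $\Phi(\mu,\mu_+)$ is the divided difference $\varphi[\mu,\mu,\mu_+]$. It is holomorphic, and $\Phi(0,0)=\varphi_2$. Note that by (4.2), $\mu_k\to0$ already implies $e_k\to0$, and thus $x_k\to v$.

The behavior of the iteration depends on the number

$$c=-\frac{a(0)\varphi_2}{\gamma(0)}=-\frac{\psi^*T_1\varphi_2}{\psi^*(T_1\varphi_{m-1}+\dots+T_m\varphi_0)}.\tag{4.3}$$

For $n\ge2$, the condition $c\ne0$ is open and dense among problems with this Jordan structure. To see density, choose $w,y$ with $u^*w=0$ and $y^*T_0w\ne0$, and replace $T$ by $(I+\eta\mu by^*)T(\mu)(I-\eta\mu^2wu^*)$. The last numerator in (4.3) becomes $(\psi^*T_1+\eta y^*T_0)(\varphi_2+\eta w)$, a nonzero polynomial in $\eta$.

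Assume $c\ne0$, and consider starting points

$$(x_0,\mu_0)=(v+\varepsilon\hat x,\ \varepsilon\hat\mu),\qquad u^*\hat x=0,\quad\hat\mu\ne0,\quad \psi^*T_1(\hat x-\hat\mu\varphi_1)\ne0.\tag{4.4}$$

Only two hyperplanes of directions are excluded. As $\varepsilon\to0$, (4.1) and (4.2) give

$$|z_0|\asymp\varepsilon^{2-m},\qquad|\Delta_0|\asymp\varepsilon^{m-1},\qquad e_1=O(\varepsilon^m).\tag{4.5}$$

### 4.2. Chains of length at least four

Let $m\ge4$. Suppose that $\mu_k$ is small and $\|e_k\|\le|\mu_k|^{m-1/2}$. By (4.5), this holds for $k=1$. With $o(1)$ referring to $\mu_k\to0$, we get

$$z_k=m-1+o(1),\qquad \Delta_k=-\mu_k\left(\tfrac1m+o(1)\right),\qquad e_{k+1}=-\Delta_k^2(\varphi_2+o(1)).$$

Since $c\ne0$, it follows that $|z_{k+1}|\asymp|\mu_k|^{3-m}$ and $|\Delta_{k+1}|\asymp|\mu_k|^{m-2}$. Hence $\mu_{k+2}=\mu_{k+1}(1+o(1))$ and

$$e_{k+2}=O(|\mu_k|^{2m-4}+|\mu_k|^m)=O(|\mu_{k+2}|^m).$$

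The hypothesis is therefore reproduced at step $k+2$, with a smaller $|\mu|$. This proves the next result.

**Theorem 4.1.** *Let $\lambda$ have a single chain of length $m\ge4$, and let $c\ne0$. For each direction in (4.4) and all small $\varepsilon>0$, Newton's method converges to $(v,\lambda)$. The ratios $(\mu_{k+1}-\lambda)/(\mu_k-\lambda)$ tend to $1-1/m$ for odd $k$ and to $1$ for even $k$. In particular, $|\mu_k-\lambda|^{1/k}\to\sqrt{1-1/m}$.*

### 4.3. Chains of length three

For the rest of Section 4, let $m=3$. Define

$$f_c(z)=2+\frac c{z^2},\qquad M=|\mu|+|\mu_+|,$$

and let $\chi$ be the chordal metric. The following estimate is uniform in $z$, including near $0$, $-1$ and $\infty$.

**Lemma 4.2.** *Let $c\ne0$. There are $\varepsilon_0,C>0$ with the following property. If $M\le\varepsilon_0$, $\mu_+\ne0$ and $|\Delta|\|e\|\le\theta M^2$ with $\theta\le\varepsilon_0$, then*

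$$\chi(z_+,f_c(z))\le C(\theta+M),\qquad \|e_+\|\le C|\mu_+|^2(1+|z_+|).$$

*If the next step is defined, then also $|\Delta_+|\|e_+\|\le CM_+^3$.*

*Proof.* Put $s=1/z=-\Delta/\mu_+$. Then $M\le2|\mu_+|(1+|s|)$, so (4.1) and (4.2) give

$$\frac{e_+}{\mu_+^2}=-s^2\varphi_2+O\big((\theta+M)(1+|s|^2)\big),\qquad z_+=f_c(z)+O\big((\theta+M)(1+|s|^2)\big).$$

Since $c\ne0$, we have $1+|s|^2\asymp1+|f_c(z)|$. This proves the first bound. For small $\varepsilon_0$ it also gives $1+|s|^2\asymp1+|z_+|$, and hence the second. The third follows from $|\Delta_+|(1+|z_+|)=|\Delta_+|+|\mu_{++}|\le2M_+$. ∎

The critical points of $f_c$ are $0$ and $\infty$, and $f_c(0)=\infty$. So $f_c$ has at most one attracting cycle $\Gamma$, and if it has one, Section 2.3 applies. Let $\mathcal H$ be the open set of $c\ne0$ for which $\Gamma$ exists and $-1\notin\Gamma$. For $c\in\mathcal H$ define

$$\rho(c)=\prod_{\zeta\in\Gamma}\left|\frac\zeta{1+\zeta}\right|^{1/|\Gamma|},$$

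where the factor at $\zeta=\infty$ is $1$.

**Proposition 4.3.** *Let $c\in\mathcal H$ and $\rho(c)<1$, and suppose that the $f_c$-orbit of $\infty$ avoids $-1$. For each direction in (4.4) and all small $\varepsilon>0$, Newton's method either reaches $\lambda$ exactly or converges with $|\mu_k-\lambda|^{1/k}\to\rho(c)$.*

*Proof.* Consider orbits that do not reach $\lambda$. By (4.5), Lemma 4.2 applies at $k=0$ with $\theta=O(\varepsilon)$. By induction, for each fixed $k$ we have $z_k\to f_c^k(\infty)$ and $M_k=O(\varepsilon)$ as $\varepsilon\to0$.

Choose small discs around the points of $\Gamma$ such that $f_c$ maps the closure of each into the next. Take them so small that $|z/(1+z)|$ is bounded on them, and that its product over one circuit is at most a constant less than one. For some fixed $k$ and all small $\varepsilon$, the point $z_k$ lies in one of the discs.

Lemma 4.2 and (4.2) now show inductively that all later $z_k$ follow the discs, and that $M_k$ stays $O(\varepsilon)$ and decays geometrically. The errors $\chi(z_{k+1},f_c(z_k))$ therefore tend to zero, and $z_k$ converges to the cycle. The rate follows from (4.2). ∎

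For a linear pencil, (4.3) gives $c=-1$. The orbit $2,7/4,\dots$ of $\infty$ decreases to the attracting fixed point $(1+\sqrt5)/2$, so the factor is $(\sqrt5-1)/2$. For $c=\zeta^2(\zeta-2)$ with $2<\zeta<4$, the fixed point $\zeta$ is attracting and the critical orbit is positive. These values of $c$ give every factor in $(2/3,4/5)$.

### 4.4. The basin of a triple eigenvalue

When $\rho(c)>1$, orbits that follow $\Gamma$ are pushed away from $\lambda$. They might still return and converge in another way. The next theorem shows that almost none do.

**Theorem 4.4.** *Let $\lambda$ have a single chain of length three. Suppose that $c\in\mathcal H$ and that $-1$ is not in the Julia set $\mathcal J$ of $f_c$. Then $|\mu_k-\lambda|^{1/k}\to\rho(c)$ for almost every starting point in the basin. If $\rho(c)>1$, the basin has measure zero.*

*Proof.* We first classify the convergent orbits, and then show that the exceptional ones form a null set.

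**Step 1: three types of convergent orbit.** Consider an infinite orbit with $\mu_k\to0$, so that $e_k\to0$.

Suppose that $|\Delta_k|\|e_k\|>\varepsilon_0M_k^2$ for all large $k$. Then $\|e_k\|>\varepsilon_0M_k$, and (4.2) gives

$$M_{k+1}\le C\|e_{k+1}\|\le CM_k(M_k+\|e_k\|)=o(M_k).$$

Hence $\mu_{k+1}/\mu_k\to0$, that is, $z_k\to0$.

Otherwise Lemma 4.2 applies at some arbitrarily late step, and then at every later step with $\theta=CM_k$. Thus $\chi(z_{k+1},f_c(z_k))\to0$. If $(z_k)$ has a limit point outside $\mathcal J$, then by (H1) it is eventually trapped near $\Gamma$ and converges to the cycle. In that case $|\mu_k|^{1/k}\to\rho(c)$. If it has no such limit point, then $\operatorname{dist}(z_k,\mathcal J)\to0$. By Lemma 4.2 we then have $\|e_k\|<K|\mu_k|^2$ eventually, with $K$ independent of the orbit.

Consequently, for any $\varepsilon>0$, an infinite convergent orbit without the stated rate eventually remains in one of the open sets

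$$W_1=\{0<|\mu|<\varepsilon,\ \|e\|<\varepsilon,\ |z|<\varepsilon\},$$

$$W_2=\{0<|\mu|<\varepsilon,\ \|e\|<K|\mu|^2,\ \operatorname{dist}(z,\mathcal J)<\varepsilon\}.$$

Let $Z_i$ be the Borel set of points whose orbits are infinite and lie entirely in $W_i$. We show that $Z_1$ and $Z_2$ are null for small $\varepsilon$.

By Fubini's theorem, it suffices to work on a complex line $L$ on which $\mu$ is fixed and $e$ varies in the direction $\varphi_2$. We compare two orbits starting on $L$, mark the second by a tilde, and write $\delta q=\tilde q-q$ for any quantity $q$. Because $c\ne0$, the function $z$ is an affine coordinate on $L$, and

$$\delta\mu_0=0,\qquad\|\delta e_0\|\le C|\mu_0|^2|\delta z_0|.\tag{4.6}$$

**Step 2: $L\cap Z_1$ has at most one point.** Take two distinct points of this set. Suppose that at some step $\delta z\ne0$ and

$$|\delta\mu|+\|\delta e\|\le\sqrt\varepsilon\,|h|,\qquad h=\mu\,\delta z.\tag{4.7}$$

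This holds initially by (4.6). From (4.2), both $\mu_+$ and $\tilde\mu_+$ are $O(\varepsilon\mu)$, and

$$\tilde\Delta=-\mu(1+O(\varepsilon)),\qquad\delta\mu_+=h(1+O(\varepsilon)),\qquad\delta\Delta=h(1+O(\sqrt\varepsilon)).$$

Write $e_+=-\Delta V$ with $V=\Delta\Phi+Be$. Then $V=O(\varepsilon)$ and $\delta V=h(\varphi_2+O(\sqrt\varepsilon))$, so $\delta e_+=O(\varepsilon h)$. For the scalar $A=a(\mu_+)V$ we obtain $\delta A=h(-c\gamma(0)+O(\sqrt\varepsilon))$.

Equation (4.1) at the next iterate reads

$$-\Delta A=\mu_+^2\big(\gamma(\mu_+)(z_+-2)-\mu_+\gamma'(\mu_+)\big).$$

Since $|z_+|<\varepsilon$, this gives $A=O(\varepsilon^2\mu)$. Subtracting the equations for the two orbits yields

$$\mu h\big(-c\gamma(0)+O(\sqrt\varepsilon)\big)=\gamma(\mu_+)\mu_+^2\,\delta z_++O(\varepsilon\mu h).$$

Therefore

$$|\mu_+\delta z_+|\ge\frac{|h|}{C\varepsilon},\qquad|\delta z_+|\ge\frac{|\delta z|}{C\varepsilon^2}.$$

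The first inequality and $|\delta\mu_+|+\|\delta e_+\|\le C|h|$ reproduce (4.7) at the next step. The second then forces $|\delta z_k|\to\infty$, contradicting $|\delta z_k|<2\varepsilon$.

**Step 3: $L\cap Z_2$ has dimension less than two.** Use the coordinates $(\mu,E)$ with $E=e/\mu^2$. In them $z$ is holomorphic, even at $\mu=0$. Since $\mathcal J$ avoids $0$ and $-1$, (4.2) takes the form

$$\mu_+=\frac{\mu z}{1+z},\qquad E_+=-\frac{\varphi_2}{z^2}+\mu h_1(\mu,E),\qquad z_+=f_c(z)+\mu h_2(\mu,E).\tag{4.8}$$

The functions $h_1,h_2$ are holomorphic near a fixed compact set that contains $W_2$ for all small $\varepsilon$. They are thus bounded and Lipschitz on $W_2$, uniformly in $\varepsilon$.

By (H3), fix $\alpha<1$ with $2\alpha>\dim_H\mathcal J$. Fix $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\le\Lambda^{1-\alpha}$. Choose $\sigma$ small, and then $\varepsilon$ smaller still. By (H2), to each point of $L\cap Z_2$ we can assign an orbit $\zeta_k=f_c^k(\zeta_0)$ in $\mathcal J$ with $|z_k-\zeta_k|\le\sigma$.

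For two such points, let $\nu\le\infty$ be the first index with $|\delta\zeta_\nu|>\sigma$. We claim that

$$|\delta z_{k+1}|\ge(1-\eta)|f_c'(\zeta_k)|\,|\delta z_k|\qquad(k<\nu).\tag{4.9}$$

Assume this for the indices below $k$. By (H1),

$$|\delta z_i|\le C\omega^{j-i}|\delta z_j|\quad(i\le j\le k),\qquad\omega=\frac1{(1-\eta)\Lambda}<1.$$

Since $\tilde\mu_j/\mu_j=\prod_{i<j}(1+O(\delta z_i))$ and $|\delta z_j|\le3\sigma$, we get $|\delta\mu_j|\le C\varepsilon|\delta z_j|$ for $j\le k$. Next, (4.6) and (4.8) give

$$\|\delta E_0\|\le C|\delta z_0|,\qquad\|\delta E_{j+1}\|\le C|\delta z_j|+C\varepsilon\|\delta E_j\|.$$

Hence $\|\delta E_k\|\le C|\delta z_k|$. The last equation of (4.8) now yields $\delta z_{k+1}=(f_c'(\zeta_k)+O(\sigma+\varepsilon))\delta z_k$. The constants do not depend on $k$, $\sigma$ or $\varepsilon$, and $f_c'$ is bounded away from zero on $\mathcal J$. This proves (4.9).

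If $\nu=\infty$, then (4.9) forces $\delta z_0=0$. Otherwise put $D=|(f_c^\nu)'(\zeta_0)|\ge\Lambda^\nu/C$. For small $\sigma$ we also have $|\delta\zeta_{k+1}|\le(1+\eta)|f_c'(\zeta_k)||\delta\zeta_k|$ for $k<\nu$. Therefore

$$|\delta z_0|\le\frac C{(1-\eta)^\nu D},\qquad|\delta\zeta_0|\ge\frac\sigma{(1+\eta)^\nu D}.$$

By the choice of $\eta$, we conclude that $|\delta z_0|\le C\sigma^{-\alpha}|\delta\zeta_0|^\alpha$. So $L\cap Z_2$ is an $\alpha$-Hölder image of a subset of $\mathcal J$. Its dimension is at most $\dim_H\mathcal J/\alpha<2$.

**Step 4: return to the starting point.** This step needs an argument, because $DN$ may be singular everywhere.

Let $\Omega_k$ be the open set on which $N^k$ is defined. Choose $E$ so that the $f_c$-orbit of $z(0,E)$ avoids $0$ and $-1$. Formula (4.8) holds locally along this orbit. Taking $\mu_0$ small, we see that $\Omega_k$ is nonempty and that $\mu_k\not\equiv0$ on it. Each $\Omega_{k+1}$ arises from $\Omega_k$ by removing proper analytic subsets, so every $\Omega_k$ is connected. In particular, the sets $\{\mu_k=0\}$ are null.

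The maximal rank of $DN^k$ on $\Omega_k$ is nonincreasing in $k$. It thus equals a constant $r$ for all $k\ge k_0$. By connectedness, outside a null set every point $P$ with an infinite orbit satisfies $\operatorname{rank}DN^k(P)=r$ for all $k\ge k_0$.

Take such a $P$ with $Q=N^j(P)\in Z_i$. The chain rule gives $\operatorname{rank}DN^{k_0}(Q)=r$. By the constant rank theorem, $N^{k_0}$ is a submersion from a neighborhood $\mathcal U$ of $Q$ onto an $r$-dimensional complex manifold $S$. Choose $\mathcal U$ so small that it and its first $k_0$ images lie in $W_i$.

The preimage of $S\cap Z_i$ in $\mathcal U$ is then contained in the null set $Z_i$. Hence $S\cap Z_i$ is null in $S$. Since $N^{j+k_0}$ is a submersion into $S$ near $P$, the set $N^{-j}(Z_i)$ is null near $P$. A countable covering shows that $N^{-j}(Z_i)$ is null for every $j$.

Together with Step 1, this proves the first assertion. The second follows because $\mu_k\to0$ is incompatible with $|\mu_k|^{1/k}\to\rho(c)>1$. ∎

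### 4.5. Triple eigenvalues that repel Newton's method

We now verify the hypotheses of Theorem 4.4 for $c_0=-41/4$. Write $f=f_{c_0}$ and $H=f\circ f\circ f$. On $[-1,-0.6]$ we have $f(z)\le-8.25$ and $f(f(z))>1.8$. Therefore

$$H'(z)=\left(\frac{20.5}{z\,f(z)\,f(f(z))}\right)^3>0$$

on this interval. Direct evaluation gives

$$H(-1)=-0.9968\ldots,\qquad H(-0.61)=-0.6032\ldots,\qquad H(-0.6)=-0.6003\ldots.$$

Thus $H$ maps both $[-1,-0.6]$ and $I=[-0.61,-0.6]$ into themselves. On $I$ we have $-26.5<f(z)<-25.5$ and $1.98<f(f(z))<2$, so $H'<1/3$. Hence $f$ has an attracting cycle $\Gamma$ of period three that meets $I$, and

$$\rho(c_0)^3>\frac{0.6}{0.4}\cdot\frac{26.5}{25.5}\cdot\frac{1.98}{2.98}>1.03.$$

The sequence $H^k(-1)$ increases strictly to a fixed point of $H$ whose multiplier lies in $(0,1]$. The corresponding cycle is attracting or parabolic. It must attract the critical orbit, so it is $\Gamma$. Hence $-1\notin\mathcal J$.

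All these properties persist under small complex changes of $c$. Thus **there is an open disc $\mathcal D$ around $-41/4$ such that the basin is null whenever $c\in\mathcal D$.**

It remains to see how $c$ depends on $u$. Fix any Jordan chain $\varphi_0,\varphi_1,\varphi_2$, and put $\beta=u^*\varphi_1/u^*\varphi_0$. Up to a common factor, the chain normalized by $u$ is

$$\varphi_0,\qquad\varphi_1-\beta\varphi_0,\qquad\varphi_2-\beta\varphi_1+\beta'\varphi_0$$

for some scalar $\beta'$. The chain relations give $\psi^*T_1\varphi_0=0$ and $\psi^*T_1\varphi_1=-\psi^*T_2\varphi_0$. So (4.3) becomes

$$c(u)=-\frac{\psi^*T_1\varphi_2+\beta\,\psi^*T_2\varphi_0}{\psi^*(T_1\varphi_2+T_2\varphi_1+T_3\varphi_0)}.$$

If $\psi^*T_2\varphi_0\ne0$, the same relations show that $\varphi_0$ and $\varphi_1$ are linearly independent. Then $c(u)$ takes every complex value. Since $c$ is continuous in $u$ and $T_0,\dots,T_3$, we obtain the following theorem.

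**Theorem 4.5.** *Let $\lambda$ have a single chain of length three, with $\psi^*T''(\lambda)v\ne0$. There is a nonempty open set of admissible $u$ for which the basin of $\lambda$ has measure zero. For each such $u$, this persists under small changes of $u$ and $T_0,\dots,T_3$ that preserve the Jordan structure.*

The condition $\psi^*T''(\lambda)v\ne0$ also appears as a nondegeneracy assumption in [10, Lemma 4.5].

For (1.2), we have $\varphi(\mu)=(1,-\mu-41\mu^2)^T$ and $g(\mu)=-4\mu^3+1517\mu^4$. Thus $c=-41/4$, which proves the claim in the introduction. Symmetry does not prevent the failure. The real symmetric problem

$$T(\mu)=\begin{bmatrix}\mu^3+q(\mu)^2&q(\mu)\\q(\mu)&1\end{bmatrix},\qquad q(\mu)=\mu-\tfrac{41}4\mu^2,\qquad u=(1,0)^T,$$

has the same value of $c$.

## 5. Divergence for Jordan structures of defect at least two

### 5.1. A chain of length at least three

For $m\ge3$, consider

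$$P_m(\mu)=\begin{bmatrix}-(\kappa_2+\kappa_3)\mu^m&\mu^{m-1}&\kappa_2\mu^{m-2}&\kappa_3\mu^{m-3}\\-\mu&1&0&0\\-\mu^2&0&1&0\\-\mu^3&0&0&1\end{bmatrix},\qquad u=b=\begin{bmatrix}1\\0\\0\\0\end{bmatrix}.$$

We have $\det P_m=\mu^m$ and $\operatorname{rank}P_m(0)=3$. So $0$ is the only finite eigenvalue, it has a single chain of length $m$, and $v=u$.

Here $\varphi(\mu)=(1,\mu,\mu^2,\mu^3)^T$ and $\gamma=1$, and (4.2) holds globally. For $e=(0,e^{(1)},e^{(2)},e^{(3)})^T$, the vector $P_m'(\mu)e$ is a multiple of $b$. Hence $Be=0$, and

$$z=m-1+(m-1)\frac{e^{(1)}}\mu+(m-2)\kappa_2\frac{e^{(2)}}{\mu^2}+(m-3)\kappa_3\frac{e^{(3)}}{\mu^3}.\tag{5.1}$$

Substituting $\Delta=-\mu_+/z$ in (4.2) gives

$$e^{(1)}_+=0,\qquad e^{(2)}_+=-\frac{\mu_+^2}{z^2},\qquad e^{(3)}_+=-\mu_+^3\left(\frac3{z^2}+\frac2{z^3}\right).$$

We obtain the exact scalar recurrence

$$z_+=m-1-\frac{(m-2)\kappa_2+3(m-3)\kappa_3}{z^2}-\frac{2(m-3)\kappa_3}{z^3}.\tag{5.2}$$

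For $m=3$, take $\kappa_2=41/4$ and $\kappa_3=0$. Then (5.2) is the map $f_{c_0}$ of Section 4.5.

For $m\ge4$, determine $\kappa_2,\kappa_3$ from

$$(m-2)\kappa_2+3(m-3)\kappa_3=\tfrac98(m-1)^3,\qquad2(m-3)\kappa_3=\tfrac38(m-1)^4.$$

In the variable $\zeta=z/(m-1)$, the recurrence is the map

$$f(\zeta)=1-\frac9{8\zeta^2}-\frac3{8\zeta^3},\qquad f'(\zeta)=\frac{9(2\zeta+1)}{8\zeta^4}.$$

Its critical points are $0$, $\infty$ and $-1/2$, and

$$0\mapsto\infty\mapsto1\mapsto-\tfrac12\mapsto-\tfrac12.$$

All critical orbits thus end at the attracting fixed point $-1/2$.

In both cases, (H1) and (H3) show that almost every $z_0$ converges to the attracting cycle. Only countably many $z_0$ ever reach $0$ or $-1$. By (5.1), $z_0$ is a nonconstant affine function of $x_0$ for each $\mu_0\ne0$. Therefore, for almost every starting point, the iteration is defined for all $k$ and

$$|\mu_k|^{1/k}\to\rho(c_0)>1\quad(m=3),\qquad\frac{\mu_{k+1}}{\mu_k}\to\frac{m-1}{m-3}\quad(m\ge4).\tag{5.3}$$

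### 5.2. Rayleigh functional iteration and single-vector JD

Take $y=P_m'(0)v=(0,-1,0,0)^T$. For $x=(1,x^{(1)},x^{(2)},x^{(3)})^T$, we have $y^*P_m(\mu)x=\mu-x^{(1)}$. The Rayleigh functional therefore has the unique value $x^{(1)}$, and $y^*P_m'(\mu)x=1$.

Since $e_+^{(1)}=0$, Newton's method produces the same value. So RFI and JD started from $x_0$ coincide with Newton's method started from $(x_0,x_0^{(1)})$. For fixed $x_0^{(1)}\ne0$, the number $z_0$ is still a nonconstant affine function of $(x_0^{(2)},x_0^{(3)})$. Hence (5.3) holds for almost every $x_0$.

To add further chains, take $T=P_{m_1}\oplus\operatorname{diag}(\mu^{m_2},\dots,\mu^{m_J})$ and extend $u$ and $y$ by zeros. The vector $u$ remains admissible, and the sequence $\mu_k$ is unchanged. This establishes the following result.

**Theorem 5.1.** *For any partial multiplicities $m_1\ge\dots\ge m_J$ with $m_1\ge3$, there is a real matrix polynomial whose only finite eigenvalue is $0$, with these multiplicities, and which has the following property. For an eigenvector $v$, the admissible vector $u=v$ and the auxiliary vector $y=T'(0)v$, Newton's method, RFI and single-vector JD all satisfy $|\mu_k|\to\infty$ for almost every starting point. The growth rate is given by (5.3) with $m=m_1$.*

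*Remark.* Theorem 4.3 of the report [10] asserts local linear convergence of RFI for a single chain under three conditions: $\varphi_1$ is not parallel to $\varphi_0$; the left chain satisfies $\psi_{m-1}^*T'(\lambda)\varphi_0\ne0$; and $|\mu_k-\lambda|=O(\sin\angle(x_k,\varphi_0))$.

All three hold for $P_m$ near $v$. The first and third are immediate. For the second, the left chain consists of the coefficients of $\ell(\mu)=(1,-\mu^{m-1},-\kappa_2\mu^{m-2},-\kappa_3\mu^{m-3})$, so the product equals $1$. That theorem therefore needs a further hypothesis. Its proof bounds the ratio of successive errors, but does not show that the ratio is less than one.

### 5.3. Two chains of length two

The remaining structures of defect at least two have $m_1=m_2=2$. Take

$$T(\mu)=[\mu^2]\oplus\begin{bmatrix}-3\mu^2&4\mu\\-\mu&1\end{bmatrix}\oplus\operatorname{diag}(\mu^{m_3},\dots,\mu^{m_J}),$$

and let $u$ be the first unit vector, which is admissible. The middle block has determinant $\mu^2$ and rank one at $0$, so the partial multiplicities are as required.

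Now (2.1) gives $\mu_+=\mu/2$. Write the middle components of $x$ as $(X,\mu Y)$. Then $X_+=2Y-X$ and $Y_+=4Y-3X$, so

$$Y_+-X_+=2(Y-X),\qquad X_+-X=2(Y-X).$$

Thus $x_k$ is unbounded unless $X_0=Y_0$, and the basin is null. Combining this example with Theorems 3.1 and 5.1 gives the threshold.

**Theorem 5.2.** *For partial multiplicities $m_1\ge\dots\ge m_J$, the following are equivalent.*

1. *For every $T$ having an eigenvalue with these multiplicities and every admissible $u$, the basin of Newton's method has positive measure.*
2. *For every such $T$ and $u$, the basin contains an open set with a corresponding eigenpair in its closure.*
3. $\sum_{i=1}^J(m_i-1)\le1$.

## 6. Conclusion

The Jordan structure alone guarantees a basin of positive measure for Newton's method exactly when the defect is at most one. Once a chain has length three, there are problems for which Newton's method, RFI and single-vector JD lose the eigenvalue from almost every starting point, however accurate that point is.

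For a single chain of length three, the failure of Newton's method occurs on an open set of problems with that structure and normalization vectors. For longer single chains, convergence is generic, but every second step stalls. We have not classified triple eigenvalues with $c\notin\mathcal H$, nor the generic behavior in the presence of several long chains.

## References

[1] S. Batterson and J. Smillie, *Rayleigh quotient iteration for nonsymmetric matrices*, Mathematics of Computation, Vol. 55 (1990), pp. 169–178.

[2] D. W. Decker, H. B. Keller and C. T. Kelley, *Convergence rates for Newton's method at singular points*, SIAM Journal on Numerical Analysis, Vol. 20 (1983), pp. 296–314.

[3] A. Griewank and M. R. Osborne, *Analysis of Newton's method at irregular singularities*, SIAM Journal on Numerical Analysis, Vol. 20 (1983), pp. 747–773.

[4] E. Jarlebring, *Convergence factors of Newton methods for nonlinear eigenvalue problems*, Linear Algebra and its Applications, Vol. 436 (2012), pp. 3943–3953.

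[5] D. Kressner, *A block Newton method for nonlinear eigenvalue problems*, Numerische Mathematik, Vol. 114 (2009), pp. 355–372.

[6] J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, 2006.

[7] F. Przytycki and M. Urbański, *Conformal Fractals: Ergodic Theory Methods*, Cambridge University Press, 2010.

[8] A. Spence and C. Poulton, *Photonic band structure calculations using nonlinear eigenvalue techniques*, Journal of Computational Physics, Vol. 204 (2005), pp. 65–81.

[9] D. Sullivan, *Conformal dynamical systems*, in Geometric Dynamics, Lecture Notes in Mathematics 1007, Springer, 1983, pp. 725–752.

[10] D. B. Szyld and F. Xue, *Local convergence of Newton-like methods for degenerate eigenvalues of nonlinear eigenproblems*, Report 12-10-04, Department of Mathematics, Temple University, 2012.

[11] D. B. Szyld and F. Xue, *Local convergence of Newton-like methods for degenerate eigenvalues of nonlinear eigenproblems. I. Classical algorithms; II. Accelerated algorithms*, Numerische Mathematik, Vol. 129 (2015), pp. 353–381 and 383–403.

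[12] Y. Yamagishi, *On the local convergence of Newton's method to a multiple root*, Journal of the Mathematical Society of Japan, Vol. 55, No. 4 (2003).

[13] Z. Zeng, *Sensitivity and computation of a defective eigenvalue*, SIAM Journal on Matrix Analysis and Applications, Vol. 37 (2016), pp. 798–817.
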